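# An Exponential Separation between $k$-Pareto Optimality and Non-Dominated Sorting on Many Linear Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic algorithms that select by Pareto dominance are observed to lose their ability to search as the number $m$ of objectives grows. Ruppert, Aleksandrova and Engel suggested, on experimental grounds, that sorting by *$k$-Pareto optimality* repairs this. We prove the loss and, for linear objectives, the repair.

On independent, symmetrically distributed objectives without ties, NSGA-II with random tie-breaking needs $\Omega(2^{m/2})$ evaluations to find a point that is above average in 90% of the objectives. This holds for every population size and all the usual variation operators.

In contrast, consider the non-elitist genetic algorithm on $n$ bits with gene-pool recombination, population size $n\log n$, and selection by $k$-Pareto optimality. Fix $\varepsilon>0$ and take *any number* of linear objectives with weights in $[-1,1]$. With probability tending to one, the whole population comes within $\varepsilon n$ of Pareto optimality by generation $\lceil4\sqrt n/\varepsilon\rceil$. On independent random linear objectives with $1\ll m\ll n$, the algorithm meets the 90% target in $O(\sqrt n)$ generations.

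## 1 Introduction

When there are many objectives, two solutions are rarely comparable. Algorithms such as NSGA-II [2] then place almost the whole population in the first Pareto front, and in experiments they can do as badly as random search [3, 4]. This is known as *searchability deterioration*.

The usual explanation is that two independent random points are comparable with probability $2^{1-m}$, see [5]. This is not a proof. The members of a population are related to each other, and they are chosen adaptively by the diversity mechanism.

Ruppert, Aleksandrova and Engel [1] proposed sorting by $k$-Pareto optimality, the measure of the set of items preferable to a given one. They tested two measures on knapsack problems with independent linear objectives. The counting measure (*PO-count*) performed like NSGA-II. The product of the empirical marginals (*PO-prob*) gained about 60% in hypervolume at 25 objectives. They offered PO-prob as a potential solution to searchability deterioration and left the role of the measure open.

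Existing theory addresses other questions. The lower bounds for NSGA-II in [6, 7] concern the coverage of the front on benchmarks where every point is already Pareto optimal. The bound of [8] concerns the approximation of the entire front. The guarantees of [9, 10] use populations at least as large as the front, which is exponential in $m$ on their benchmarks. Aggregating objective-wise ranks is known to work well in experiments [11]. We know of no convergence guarantee for it that is uniform in $m$.

This paper makes the following contributions.

1. We prove searchability deterioration for NSGA-II, PO-count and related algorithms on independent symmetric objectives without ties. For exponentially many evaluations, they cannot tell whether an objective is to be maximized or minimized (Theorem 1).
2. We prove that a genetic algorithm with PO-prob selection approaches Pareto optimality on arbitrary linear objectives with bounded weights. Neither its population size nor its number of generations depends on $m$ (Theorem 2).
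3. For independent random linear objectives we identify the point it approaches (Theorem 3). This gives an exponential separation between the two measures (Section 4) and a separation in hypervolume (Section 5).

Theorems 2 and 3 use the sorting criterion of [1] unchanged, but not its whole experimental setup. Our algorithm is non-elitist and uses gene-pool recombination, and our problems have no constraints. The results concern convergence, not spread along the front.

## 2 Sorting with Many Objectives

### 2.1 Definitions

All objectives $f_1,\dots,f_m$ are maximized. An algorithm keeps a *pool* of evaluated points, including any archive. It changes the pool by deleting points and by evaluating and inserting new ones.

**Definition 1** ([1]). For a member $x$ of a pool, let $\hat F_i(x)$ and $\hat E_i(x)$ be the fractions of members $y$ with $f_i(y)\ge f_i(x)$ and with $f_i(y)=f_i(x)$, respectively. The *$k$-Pareto optimality* of $x$ for the product measure is
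$$\operatorname{po}(x)=\prod_{i=1}^m\hat F_i(x)-\prod_{i=1}^m\hat E_i(x).$$

PO-prob prefers small values of $\operatorname{po}$. PO-count uses instead the number of members that strictly dominate $x$.

**Definition 2.** An algorithm is *dominance-driven* if it has a *twin* algorithm with the following properties.

1. Given the same random bits, the two make the same moves until a pool contains a strictly dominating pair.
2. The law of the twin's sequence of pools, as lists of search points, does not change when any $f_i$ is replaced by $-f_i$.

For NSGA-II, the twin puts all points in the first front. Reversing an objective does not change the law of the crowding distances, provided equal values are ordered at random, independently for each objective. We assume this tie-breaking throughout. Mutation and crossover may be any operators on search points.

PO-count, with ties broken by crowding distance or at random, is dominance-driven for the same reason. So is SPEA2 [12], whose density estimate and truncation use only Euclidean distances. Algorithms that use reference directions or the hypervolume are not covered.

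**Definition 3.** The algorithm *PO-GA* on $\{0,1\}^n$ has population size $N$ and mutation rate $r\ge0$. It starts from $p_0=(\frac12,\dots,\frac12)$. Generation $t=0,1,\dots$ consists of three steps.

1. Draw $M=2N$ independent offspring, each with independent bits of mean $p_t$.
2. Keep the $N$ offspring with the smallest $\operatorname{po}$ in this pool, breaking ties arbitrarily.
3. Set $p_{t+1}=(1-2r)\bar x+r\mathbf 1$, where $\bar x$ is the mean of the survivors.

Thus every bit is copied from a random survivor and then mutated. This is *gene-pool recombination* [13]. For the single objective OneMax, algorithms of this kind with large enough populations are known to take $O(\sqrt n)$ generations [14]. Throughout, we assume
$$n\to\infty,\qquad N/n\to\infty,\qquad \log N=o(n),\qquad r=o(n^{-1/2}).\tag{A}$$
We write *whp* for "with probability tending to one".

### 2.2 The Searchability Problem

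A matrix $W\in[-1,1]^{m\times n}$ with rows $w_i$ defines the *linear objectives* $f_i(x)=\langle w_i,x-p_0\rangle$. Each has average zero over the search space. In the *independent model*, the entries of $W$ are independent and share a fixed symmetric atomless law, of variance $\kappa^2$.

**Definition 4.** The *gap* of $x\in[0,1]^n$ is
$$\operatorname{gap}(x)=\max_{y\in[0,1]^n}\ \min_i\big(f_i(y)-f_i(x)\big).$$

No solution, even a fractional one, improves all objectives of $x$ by more than its gap.

**Searchability Problem.** *Can a selection rule drive a population towards Pareto optimality, and improve most objectives at once when they are independent, with a number of evaluations that does not grow with $m$?*

The question is about the selection rule, since a weighted sum solves linear problems directly. PO-GA sees only ranks. Its run is unchanged if each objective is distorted by an unknown strictly increasing function.

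### 2.3 Example

Consider elitist PO-prob with one parent $x$ and one offspring, obtained by flipping a random bit. Let $m$ be odd and all weights nonzero. If $x$ wins on $k$ objectives, then $\operatorname{po}(x)=2^{-k}-2^{-m}$, so selection is a majority vote. After $2n\log n$ steps, whp, every bit $j$ agrees with the majority sign $\mu_j$ of column $j$ of $W$.

In the independent model this already helps. The other $m-1$ signs of a column are tied with probability at least $1/\sqrt{2m}$, so $\mathbb E\,w_{ij}\mu_j\ge\mathbb E|w_{11}|/\sqrt{2m}$. By Hoeffding's inequality, all the values $f_i=\frac12\sum_jw_{ij}\mu_j$ are positive whp if $m=o(n/\log n)$.

However, voting can lead away from the front. Take three objectives, and let each cyclic shift of $(\frac14,\frac14,-1)$ occur as a column $n/3$ times. The point $\mathbf 0$ uniquely maximizes the sum of the objectives, so it is Pareto optimal. Yet every flip from 0 to 1 wins its vote. The algorithm ends at $\mathbf 1$, which is worse by $n/6$ in every objective.

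A convergence proof must therefore show that a large population recovers the magnitudes that ranks discard.

## 3 The Searchability Theorems

**Theorem 1.** *Let $f_1,\dots,f_m$ be independent random functions, each $f_i$ having the same law as $-f_i$. Assume that, almost surely, any two objective vectors are equal or differ in every coordinate. Consider a dominance-driven algorithm whose pools, and those of its twin, have at most $M$ members. The probability that its first $B$ evaluations include a point with at least $k$ positive objectives is at most*
$$B\Big(M\,2^{1-m}+\mathbb P\big(\operatorname{Bin}(m,\tfrac12)\ge k\big)\Big).$$

One may always take $M=B$. The hypotheses hold in the independent model, and for the MNK-landscapes of [15] after centering.

**Theorem 2.** *Assume (A) and fix $\varepsilon\in(0,1)$. Let $m=m(n)$ and $W\in[-1,1]^{m\times n}$ be arbitrary. Whp there is a generation $t\le\lceil4\sqrt n/\varepsilon\rceil$ of PO-GA in which every offspring has gap at most $\varepsilon n$.*

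In the independent model the relevant scale is $n/\sqrt m$, so a finer statement is needed. Let $x^\star$ be the maximizer of $\sum_if_i$, which is Pareto optimal, and put $f^\star=\kappa n/\sqrt{2\pi m}$. We write $\|\cdot\|$ for the Euclidean and operator norms.

**Theorem 3.** *Assume (A), and consider the independent model with $m\to\infty$ and $m/n\to0$. Fix $\varepsilon\in(0,1)$. There is a constant $K$, depending only on $\varepsilon$ and the law of the weights, such that whp the following holds in some generation $t\le K\sqrt n$ of PO-GA. Every offspring $x$ differs from $x^\star$ in at most $\varepsilon n$ bits and satisfies*
$$\operatorname{gap}(x)\le\varepsilon f^\star,\qquad \|f(x)-f^\star\mathbf 1\|\le\varepsilon f^\star\sqrt m .$$
*In particular, at least $(1-\varepsilon^2)m$ of its objectives are positive.*

Theorem 1 follows from a symmetry argument. For the other two, we first analyze a single generation and then follow the run.

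### 3.1 Deterioration

*Proof of Theorem 1.* Let $d$ be uniform on $\{\pm1\}^m$ and independent of $f$. The problem $(d_1f_1,\dots,d_mf_m)$ has the law of $f$, so we may run the algorithm and its twin on it.

Condition on $f$. By property 2, the twin's sequence of pools is independent of $d$. Condition on this sequence as well, so that $d$ is still uniform.

Two points that ever share a pool do so when the later one is inserted. Hence at most $BM$ pairs share a pool during the first $B$ evaluations. A pair with different objective vectors differs in every coordinate, so it is comparable for exactly two values of $d$. By property 1, the two algorithms evaluate the same $B$ points except with probability $BM2^{1-m}$.

For each point $x$ evaluated by the twin, the number of $i$ with $d_if_i(x)>0$ is stochastically at most $\operatorname{Bin}(m,\frac12)$. A union bound finishes the proof. ∎

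The target in Theorem 1 cannot be replaced by reaching the Pareto front. Optimizing both $f_1$ and $-f_1$ finds an extreme Pareto optimal point without any knowledge of directions.

### 3.2 Three Lemmas

Let $X$ have independent bits of mean $p$. Put $v_j=p_j(1-p_j)$ and $V=\operatorname{diag}(v)$. For a function $h$, let $D_jh$ be its value at $x_j=1$ minus its value at $x_j=0$. Then $\mathbb E[(X-p)h(X)]=V\,\mathbb EDh$, and Bessel's inequality gives
$$\|V^{1/2}\,\mathbb EDh\|^2\le\operatorname{Var}h.\tag{1}$$

The letter $C$ denotes absolute constants, and $\Phi$ is the standard normal distribution function. We use the following standard facts.

**(F1)** A $k\times l$ matrix with independent centered entries in $[-1,1]$ has norm at most $C(\sqrt k+\sqrt l+t)$ with probability at least $1-2e^{-t^2}$ [16, Theorem 4.4.5].

**(F2)** Let $S$ be a sum of independent centered variables in $[-1,1]$, with variance $\sigma^2\ge1$. Then $|\mathbb P(S\ge g\sigma)-\Phi(-g)|\le C/\sigma$ for all $g$ (Berry–Esseen). For $0\le g\le\sigma^{1/4}$, the Cramér–Feller theorem [17] gives
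$$\big|\mathbb P(S\ge g\sigma)/\Phi(-g)-1\big|\le C(1+g^3)/\sigma .$$

**(F3)** We have $\operatorname{Var}h\le\mathbb E\|V^{1/2}Dh\|^2$. If $h$ is convex and $\ell$-Lipschitz, then $\operatorname{Var}h\le\ell^2$ [18, Chapter 3].

Define
$$\sigma_i^2=\sum_jw_{ij}^2v_j,\qquad G_i(x)=\frac{\langle w_i,x-p\rangle}{\sigma_i},\qquad a(g)=-\log\Phi(-g).$$
The derivative $a'$ is the Gaussian hazard rate. It satisfies $0<a'(g)\le1+|g|$ and $0<a''<1$, and $a'''$ is bounded.

The first lemma replaces ranks by a smooth function. It is an estimate in the mean, so no union bound over the objectives will be needed.

**Lemma 1.** *Let $X$ be one of $M$ independent offspring, and let $\sigma_i\ge1$. Then*
$$\mathbb E\big|\log\hat F_i(X)+a(G_i(X))\big|\le 3/\sqrt M+C/\sigma_i .$$
*Moreover, $\mathbb P(\hat E_i(X)>t\hat F_i(X))\le t+(1/M+C/\sigma_i)/t^2$ for all $t>0$.*

*Proof.* We drop the index $i$. Let $F$ be the conditional probability, given $X$, that an independent offspring is at least as good as $X$. Then $\mathbb P(F\le t)\le t$. Given $X$, the variable $M\hat F$ has the law of $1+\operatorname{Bin}(M-1,F)$.

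Condition on $X$. If $MF\ge1$, then $\mathbb E(\hat F-F)^2\le2F/M$ and $\mathbb E(1/\hat F)\le1/F$. The inequality $|\log(y/z)|\le|y-z|/\sqrt{yz}$ and Cauchy–Schwarz give $\mathbb E|\log(\hat F/F)|\le\sqrt{2/(MF)}$.

If $MF<1$, then $\hat F>F$, and Jensen's inequality gives the bound $\log(1+1/(MF))\le(MF)^{-1/2}$. Since $\mathbb EF^{-1/2}\le2$, the unconditional mean of $|\log(\hat F/F)|$ is at most $3/\sqrt M$.

Next, $\mathbb EG^4\le4$, so $\log F$ and $a(G)$ have bounded second moments. We may therefore assume that $\sigma$ is large. On the event $G\le\sigma^{1/4}$, (F2) gives $|\log F+a(G)|\le C(1+|G|^3)/\sigma$. The complement has probability at most $C\Phi(-\sigma^{1/4})$, and it contributes at most $C/\sigma$ by Cauchy–Schwarz. This proves the first claim.

Finally, $\mathbb P(\hat F\le t)\le t$ by exchangeability, and $\mathbb E\hat E\le1/M+C/\sigma$ by (F2). Markov's inequality for the event $\hat E>t^2$ gives the second claim. ∎

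The second lemma is the source of selection pressure. It is an isoperimetric inequality of the type of Talagrand and Bobkov–Götze [19, 20]. We include its standard semigroup proof.

**Lemma 2.** *If $0\le h\le1$, then $\operatorname{Var}h\le\frac12\mathbb E\|Dh\|$.*

*Proof.* Obtain $Y^\rho$ from $X$ by resampling each bit independently with probability $1-\rho$. Expanding $h$ in the orthonormal product basis gives
$$\operatorname{Var}h=\int_0^1\sum_jv_j\,\mathbb E\big[D_jh(X)\,D_jh(Y^\rho)\big]\,d\rho .$$
Given $X$, the bits of $Y^\rho$ are independent with variances at least $(1-\rho)v_j$. Applying (1) to this conditional law yields
$$\big\|V^{1/2}\,\mathbb E[Dh(Y^\rho)\mid X]\big\|\le\frac1{2\sqrt{1-\rho}}.$$
By Cauchy–Schwarz and integration, $\operatorname{Var}h\le\mathbb E\|V^{1/2}Dh\|$. It remains to use $v_j\le\frac14$. ∎

The third lemma compares the run with multiplicative weight updates, a viewpoint taken from [21]. Let $\chi(z)=1/(1+e^{-z})$, applied coordinatewise to vectors. Let $V_t$ be the matrix $V$ at $p_t$.

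**Lemma 3.** *Suppose that $p_0=\frac12\mathbf 1$, that all $p_l$ lie in $[0,1]^n$, and that $p_{l+1}=p_l+V_lu_l+e_l$ for $l<t$. Put $q_t=\chi(\sum_{l<t}u_l)$. Let $J$ be a set of coordinates $j$ with $\sum_{l<t}|u_{l,j}|\le U$. Then*
$$\|(p_t-q_t)_J\|\le e^U\sum_{l<t}\Big(\|e_l\|+\sqrt n\max_{j\in J}u_{l,j}^2\Big).$$

*Proof.* We have $\chi'=\chi(1-\chi)$ and $|\chi''|\le1$, and $z(1-z)$ is 1-Lipschitz on $[0,1]$. Hence
$$|p_{l+1,j}-q_{l+1,j}|\le(1+|u_{l,j}|)\,|p_{l,j}-q_{l,j}|+|e_{l,j}|+u_{l,j}^2 .$$
Iterate, and apply the triangle inequality in $\ell^2(J)$. ∎

### 3.3 One Generation

Fix positive constants $b,s,\delta$. Suppose that a scale $L\ge1$ and the vector $p$ satisfy
$$\sqrt m\,\|W\|\le bL\sqrt n,\qquad \vartheta:=\frac m{L\sqrt n}\to0,\qquad \sigma_i^2\ge sn\ \text{ for all }i.\tag{2}$$
We will take $L=m$ for Theorem 2 and $L=\sqrt m$ for Theorem 3. For $x\in\mathbb R^n$, define
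$$Z(x)=\frac1L\sum_ia(G_i(x)),\qquad h(x)=\chi\Big(\frac{Z(x)-\tau}\delta\Big),$$
where $\tau$ is chosen so that $\mathbb Eh(X)=\frac12$. The function $h$ is a smooth substitute for the indicator of survival.

Put $\omega=\mathbb E[h(1-h)]$ and $u=2\,\mathbb E\nabla h$. Since $\nabla h=h(1-h)\nabla Z/\delta$, we have
$$u=W^{\top}c,\qquad c_i=\frac{2\,\mathbb E[h(1-h)\,a'(G_i)]}{\delta L\sigma_i}\ \ge0.\tag{3}$$

The next lemma says that, when $\omega$ is small, sorting by $\operatorname{po}$ acts like selection on the weighted sum $\sum_ic_if_i$. It is a quantitative form of Lande's equation for the response to selection [22].

**Lemma 4.** *Assume (A) and (2), and let $p'$ be the vector that follows $p$ in PO-GA. Then*

* *(a) $\|V^{1/2}u\|\le1+o(1)$;*
* *(b) $2\,\mathbb E\|\nabla h\|\ge1-4\omega-o(1)$;*
* *(c) $\mathbb E\|p'-p-Vu\|\le C\sqrt\omega+o(1)$.*

*For fixed $b,s,\delta$, the terms $o(1)$ are uniform in $W$ and $p$.*

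*Proof.* Let $R(x)=1+\|G(x)\|/\sqrt m$, so that $\mathbb ER^2\le4$. From (2) and the bounds on $a'$ and $a''$,
$$\|\nabla Z\|\le\frac{bR}{\sqrt s},\qquad|\partial_jZ|\le\frac{\vartheta R}{\sqrt s},\qquad|\partial_j^2Z|\le\frac{\vartheta}{s\sqrt n}.\tag{4}$$
Bounding $\partial_j^2h$ along the edge of the cube through $x$ in direction $j$ gives
$$|D_jh(x)-\partial_jh(x)|\le\frac{\vartheta}{\delta s\sqrt n}+\frac1{\delta^2}\Big(|\partial_jZ(x)|+\frac\vartheta{s\sqrt n}\Big)^2 .$$
The vector with entries $(\partial_jZ)^2$ has norm at most $\|\nabla Z\|_\infty\|\nabla Z\|$. Thus $\|Dh-\nabla h\|=O(\vartheta R^2)$, and
$$\mathbb E\|Dh-\nabla h\|=o(1).\tag{5}$$
Since $\operatorname{Var}h=\frac14-\omega$, claim (a) follows from (1), and claim (b) from Lemma 2.

For (c), let $X^1,\dots,X^M$ be the offspring, and let $I_k$ indicate that $X^k$ survives. Put
$$\hat Z_k=-\frac1L\log\operatorname{po}(X^k),\qquad\hat h_k=\chi\Big(\frac{\hat Z_k-\tau}\delta\Big),\qquad h_k=h(X^k),$$
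with $\chi(\infty)=1$. At $X^k$, Definition 1 reads
$$\hat Z_k=-\frac1L\sum_i\log\hat F_i-\frac1L\log\Big(1-\prod_i\frac{\hat E_i}{\hat F_i}\Big).$$
By Lemma 1, the first term differs from $Z(X^k)$ by $O(\vartheta)$ in the mean. The product is at most $\hat E_1/\hat F_1$, which tends to zero in probability by the same lemma. Hence $\mathbb E|\hat h_k-h_k|=o(1)$.

Let $I'_k$ indicate that $\hat Z_k>\tau$. Then $|I'_k-\hat h_k|\le2\hat h_k(1-\hat h_k)$. The sets indicated by $I$ and $I'$ are nested, so $\sum_k|I_k-I'_k|=|\sum_kI'_k-M/2|$. It follows that
$$\sum_k|I_k-\hat h_k|\le4\sum_k\hat h_k(1-\hat h_k)+\Big|\sum_k\hat h_k-\frac M2\Big| .$$
The $h_k$ are independent with mean $\frac12$. Therefore
$$\mathbb E\sum_k(I_k-h_k)^2\le\mathbb E\sum_k|I_k-h_k|\le(4\omega+o(1))M.\tag{6}$$

The mean of the survivors satisfies
$$\bar x-p=\frac2M\sum_kh_k(X^k-p)+\frac2M\sum_k(I_k-h_k)(X^k-p).$$
The first term has expectation $2V\mathbb EDh$, which is within $o(1)$ of $Vu$ by (5). Its mean distance from this expectation is at most $\sqrt{n/M}=o(1)$.

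For the second term, let $\Xi$ be the matrix with rows $X^k-p$. By (F1), $\mathbb E\|\Xi\|^2\le CM$. By Cauchy–Schwarz and (6), the second term has mean norm at most $C\sqrt\omega+o(1)$. Finally, $\|p'-\bar x\|\le r\sqrt n=o(1)$. ∎

### 3.4 Arbitrary Linear Objectives

*Proof of Theorem 2.* Put $\Theta=2/\varepsilon$, $s_0=\chi(-\Theta-1)/4$ and $T=\lceil4\sqrt n/\varepsilon\rceil$. Call a coordinate *free* if $v_j\ge s_0$. Call $p$ *regular* if $\operatorname{gap}(p)>\varepsilon n/2$ and at most $\varepsilon n/4$ coordinates are not free.

**Step 1: at a regular $p$, the number $\omega$ is small.** Take $y$ attaining the gap of $p$. Let $z$ equal $y-p$ on the free coordinates and zero elsewhere. Then
$$\langle w_i,z\rangle\ge\varepsilon n/4\ \text{ for all }i,\qquad\sum_{j\text{ free}}z_j^2/v_j\le n/s_0 .$$
By Cauchy–Schwarz, $\sigma_i^2\ge sn$ with $s=\varepsilon^2s_0/16$. Thus (2) holds with $L=m$ and $b=1$.

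Since $\sigma_i\le\sqrt n/2$, we have
$$\langle z,\nabla Z\rangle\ge\frac{\varepsilon\sqrt n}{2m}\sum_ia'(G_i)>0 .$$
For any $H>0$, the event $\|G\|^2\le H^2m$ has probability at least $1-H^{-2}$. On this event at least half of the $G_i$ exceed $-2H$. Together with Lemma 4(a), this gives
$$\frac2\delta\,(\omega-H^{-2})\,\frac{\varepsilon\sqrt n}4\,a'(-2H)\le\langle z,u\rangle\le(1+o(1))\sqrt{n/s_0}.$$
Given $\eta\in(0,\frac1{10})$, choose first $H$ large and then $\delta$ small. For large $n$ we then have $\omega\le\eta$ at every regular $p$.

**Step 2: the selection pressure does not depend on $m$.** The triangle inequality and (3) give $2\mathbb E\|\nabla h\|\le\sum_ic_i\|w_i\|\le\sqrt n\,\|c\|_1$. Also $\mathbb E[h(1-h)a'(G_i)]\le\frac12$. With Lemma 4(b), for large $n$,
$$\frac1{2\sqrt n}\le\|c\|_1\le\frac1{\delta\sqrt{sn}}.\tag{7}$$

**Step 3: following the run.** While $p_t$ is regular, let $c_t,u_t$ be the vectors in (3), and put $\bar c_t=\sum_{l<t}c_l$. Let $t^*$ be the first $t$ at which $p_t$ is not regular or $\|\bar c_t\|_1\ge\Theta$. All $c_l$ are nonnegative, so (7) gives $t^*\le T$ and $\|\bar c_{t^*}\|_1\le\Theta+1$.

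Since $|u_{l,j}|\le\|c_l\|_1$, Lemma 3 applies to all coordinates with $U=\Theta+1$. Its quadratic terms sum to $O(1)$ by (7). The event $l<t^*$ is determined before generation $l$ is drawn, so Lemma 4(c) bounds the errors $e_l$. With $\theta=W^\top\bar c_{t^*}$ and $q=\chi(\theta)$, we obtain
$$\mathbb E\|p_{t^*}-q\|\le e^{\Theta+1}\,T\,\big(C\sqrt\eta+o(1)\big).$$
Put $\gamma=\varepsilon s_0/4$. By Markov's inequality,
$$\|p_{t^*}-q\|\le\gamma\sqrt n\tag{8}$$
fails with probability at most $K_\varepsilon\sqrt\eta+o(1)$, where $K_\varepsilon$ depends only on $\varepsilon$.

Assume (8). We claim that $\operatorname{gap}(p_{t^*})\le\varepsilon n/2$. Every $q_j(1-q_j)$ is at least $2s_0$. Hence at most $\gamma^2n/s_0^2\le\varepsilon n/4$ coordinates of $p_{t^*}$ are not free. If $p_{t^*}$ is not regular, this proves the claim.

Otherwise $\|\bar c_{t^*}\|_1\ge\Theta$. Averaging the objectives with the weights $\bar c_{t^*}$ gives
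$$\operatorname{gap}(q)\le\frac1\Theta\max_y\langle\theta,y-q\rangle=\frac1\Theta\sum_j|\theta_j|\,\chi(-|\theta_j|)\le\frac n{e\Theta}<\frac{\varepsilon n}4 .$$
The gap is 1-Lipschitz in $\ell^1$, and $\|p_{t^*}-q\|_1\le\gamma n$. The claim follows again.

As $\eta$ was arbitrary, whp some $t\le T$ has $\operatorname{gap}(p_t)\le\varepsilon n/2$.

**Step 4: from the mean to the offspring.** Take the first such $t$. By the minimax theorem, there is a convex combination $w$ of the rows of $W$ with $\max_y\langle w,y-p_t\rangle=\operatorname{gap}(p_t)$. Every offspring $x$ satisfies $\operatorname{gap}(x)\le\operatorname{gap}(p_t)+\langle w,p_t-x\rangle$. By Hoeffding's inequality, the last term exceeds $\varepsilon n/2$ with probability at most $e^{-\varepsilon^2n/2}$. Since $\log N=o(n)$, a union bound completes the proof. ∎

### 3.5 Independent Objectives

*Proof of Theorem 3.* Put $\xi=W^\top\mathbf 1/\sqrt m$, so that $x^\star_j=1$ exactly when $\xi_j>0$. The $\xi_j$ are independent, and their common law tends to that of $\kappa g$, where $g$ is standard normal.

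**Step 1: typical instances.** Choose constants $\xi_0\ge2\kappa$, $\Theta>0$ and $\beta>0$ with
$$\mathbb P(\kappa|g|>\xi_0)<\frac\varepsilon8,\qquad\mathbb E\chi(-\Theta\kappa|g|)<\frac\varepsilon8,\qquad\mathbb P(|w_{11}|<\beta)\le\frac18 .$$
By (F1) and Hoeffding's inequality, the following hold whp, with an absolute constant $b$.

* Both $W$ and the matrix $(w_{ij}^2-\kappa^2)$ have norm at most $b\sqrt n$.
* Every row of $W$ has at most $n/4$ entries of modulus below $\beta$.
* At least $0.8n$ coordinates have $\kappa/10\le|\xi_j|\le2\kappa$.
* At most $\varepsilon n/8$ coordinates have $|\xi_j|>\xi_0$, and $\sum_j\chi(-\Theta|\xi_j|)\le\varepsilon n/8$.

Fix such a $W$, and put $s_0=\chi(-2\kappa(\Theta+1))/4$. In this proof, call $p$ *regular* if at least $n/2$ coordinates satisfy both $v_j\ge s_0$ and $|\xi_j|\ge\kappa/10$. At a regular $p$, condition (2) holds with $L=\sqrt m$ and $s=s_0\beta^2/4$. Moreover,
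$$\|V^{1/2}\xi\|^2\ge s_0\kappa^2n/200.\tag{9}$$

**Step 2: the weights $c_i$ are almost equal.** Fix $\delta$ and a regular $p$. The linear part of $G$ has norm at most $b/\sqrt s$.

For a unit vector $z\in\mathbb R^m$, let $\psi=\sum_iz_ia'(G_i)$. Then $\|\nabla\psi\|\le b/\sqrt s$ and $|\partial_j^2\psi|\le C\sqrt m/(sn)$. Thus $\|D\psi\|=O(1)$, and (F3) gives $\operatorname{Var}\psi=O(1)$ uniformly in $z$. It follows that the vector of covariances of $h(1-h)$ with the $a'(G_i)$ has norm $O(1)$.

By (F2) and uniform integrability, $\mathbb Ea'(G_i)$ tends to $\bar a:=\mathbb Ea'(g)>0$, uniformly in $i$. Since $m\to\infty$, we get
$$\big\|\,\mathbb E[h(1-h)a'(G)]-\omega\bar a\mathbf 1\,\big\|=o(\sqrt m).$$

Let $\sigma^2=\kappa^2\sum_jv_j$, which is of order $n$. The vector $(\sigma_i^2-\sigma^2)_i$ is the image of $v$ under the matrix $(w_{ij}^2-\kappa^2)$, so its norm is at most $bn$. Hence $(1/\sigma_i-1/\sigma)_i$ has norm $O(n^{-1/2})$.

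Insert both estimates in (3), recalling that $\mathbb E[h(1-h)a'(G_i)]\le\frac12$. With $\lambda=2\omega\bar a/(\delta\sigma)$, we obtain $\|c-\lambda\mathbf 1/\sqrt m\|=o(n^{-1/2})$. Therefore
$$\|u-\lambda\xi\|=o(1).\tag{10}$$

**Step 3: the speed.** Below, $K_1,K_2,K_3$ depend only on $\varepsilon$ and the law of the weights, and not on $\delta$. Lemma 4(a), (9) and (10) give, for large $n$,
$$\lambda\le K_1/\sqrt n,\qquad\text{and hence}\qquad\omega\le K_2\delta .$$

The function $\|G\|$ is convex and $(b/\sqrt s)$-Lipschitz, with mean at most $\sqrt m$. By (F3), $\mathbb E(R-2)_+=o(1)$. Lemma 4(b) and (4) now give
$$1-4\omega-o(1)\le\frac{2b}{\delta\sqrt s}\,\mathbb E[h(1-h)R]\le\frac{4b\,\omega}{\delta\sqrt s}+o(1).$$
For small $\delta$ and large $n$, this bounds $\omega/\delta$ from below, so $\lambda\ge1/(K_3\sqrt n)$.

**Step 4: following the run.** By Lemma 4(c) and (10), at a regular $p_t$ we have
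$$p_{t+1}=p_t+V_t\lambda_t\xi+e_t,\qquad\mathbb E\big[\|e_t\|\mid\text{past}\big]\le C\sqrt{K_2\delta}+o(1).$$
Let $\Lambda_t=\sum_{l<t}\lambda_l$. Let $t^*$ be the first $t$ at which $p_t$ is not regular or $\Lambda_t\ge\Theta$. Then $t^*\le T:=\lceil K_3\Theta\sqrt n\rceil$ and $\Lambda_{t^*}\le\Theta+1$.

Put $q=\chi(\Lambda_{t^*}\xi)$ and $\gamma=\varepsilon s_0/4$. Apply Lemma 3 with $J=\{j:|\xi_j|\le\xi_0\}$ and $U=(\Theta+1)\xi_0$. Its quadratic terms again sum to $O(1)$. As before,
$$\|(p_{t^*}-q)_J\|\le\gamma\sqrt n$$
except with probability $O(\sqrt\delta)+o(1)$, where the implied constant does not depend on $\delta$.

Assume this bound. The coordinates with $\kappa/10\le|\xi_j|\le2\kappa$ have $q_j(1-q_j)\ge2s_0$. All but $\gamma^2n/s_0^2\le n/16$ of them have $v_j\ge s_0$ at time $t^*$. So $p_{t^*}$ is regular, which forces $\Lambda_{t^*}\ge\Theta$. Consequently,
$$\|p_{t^*}-x^\star\|_1\le\gamma n+(n-|J|)+\sum_j\chi(-\Theta|\xi_j|)\le\varepsilon n/2 .$$
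Neither $T$ nor this conclusion involves $\delta$. Letting $\delta\to0$, whp some $t\le T$ has $\|p_t-x^\star\|_1\le\varepsilon n/2$. At the first such $t$, Hoeffding's inequality shows that whp every offspring differs from $x^\star$ in at most $\varepsilon n$ bits.

**Step 5: objective values.** Over the random choice of $W$, the vector $f(x^\star)$ is a sum of $n$ independent vectors. They are the columns of $W$ multiplied by $\frac12\operatorname{sign}\xi_j$. By exchangeability of the rows,
$$\mathbb Ef(x^\star)=\frac{n\,\mathbb E|\xi_1|}{2\sqrt m}\,\mathbf 1=(1+o(1))f^\star\mathbf 1 .$$
The total variance of $f(x^\star)$ is at most $nm/4=o(n^2)$. Hence $\|f(x^\star)-f^\star\mathbf 1\|=o(n)$ whp.

If $x$ differs from $x^\star$ in at most $\varepsilon n$ bits, then
$$\|f(x)-f(x^\star)\|\le bn\sqrt\varepsilon,\qquad\operatorname{gap}(x)\le\frac1m\sum_i\big(f_i(x^\star)-f_i(x)\big)\le\frac{bn\sqrt\varepsilon}{\sqrt m}.$$
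Since $f^\star\sqrt m=\kappa n/\sqrt{2\pi}$, running the argument with a smaller $\varepsilon$ gives both inequalities of the theorem. The last assertion holds because each nonpositive objective contributes at least $(f^\star)^2$ to $\|f(x)-f^\star\mathbf 1\|^2$. ∎

## 4 Further Theoretical Explorations

### 4.1 The Separation

**Corollary 1.** *Consider the independent model with $m\to\infty$ and $m/n\to0$. Call a point a* compromise *if at least 90% of its objectives are positive. With $N=\lceil n\log n\rceil$ and $r=1/n$, PO-GA finds a compromise whp within $O(n^{3/2}\log n)$ evaluations. A dominance-driven algorithm with $o(2^{m/2})$ evaluations whp finds none.*

*Proof.* Apply Theorem 3 with $\varepsilon=0.3$. In Theorem 1 take $M=B$, and use the Chernoff bound $\mathbb P(\operatorname{Bin}(m,\frac12)\ge0.9m)\le2^{-0.53m}$. ∎

For $m=\lfloor n/\log n\rfloor$, the comparison is between $O(n^{3/2}\log n)$ and $2^{\Omega(n/\log n)}$ evaluations. The lower bound applies to PO-GA itself if the product measure is replaced by the counting measure and ties are broken at random. The separation is therefore caused by the choice of measure.

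### 4.2 The Range of $m$

The condition $m=o(n)$ covers almost the whole range in which dominance carries information. There are fewer than $3^n$ nonzero differences $y-x$. In the independent model, each improves all objectives with probability $2^{-m}$. For $m\ge2n$, therefore, whp every point is Pareto optimal.

### 4.3 Two-Parent Crossover

Repeated uniform crossover converges to gene-pool recombination [23]. Draw $2^k$ survivors independently and combine them along a binary tree of two-parent uniform crossovers. Each bit then comes from an independent random leaf. The $n$ leaves are distinct except with probability $n^22^{-k}$, and in that case the result has exactly the gene-pool law.

Theorems 2 and 3 thus remain true with $k=O(\log N)$ levels of ordinary crossover per generation. These levels cost no evaluations. Our proof does not cover $k=1$.

## 5 Further Practical Explorations

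### 5.1 Computation Complexity

One generation needs $O(mnN)$ arithmetic operations for evaluation and $O(mN\log N)$ for the ranks. With $N=\lceil n\log n\rceil$ and fixed $\varepsilon$, the runs in Theorems 2 and 3 take $O(mn^{5/2}\log n)$ arithmetic operations. This count is linear in the number of objectives.

### 5.2 Application to the Hypervolume

For a set $P$ of points, let $\operatorname{HV}(P)$ be the volume of the union of the boxes $\prod_i[-n,f_i(x)]$ over $x\in P$. Put $\operatorname{gain}(P)=\log(\operatorname{HV}(P)/n^m)$. A point that is average in every objective has gain zero.

**Corollary 2.** *Under the assumptions of Theorem 3, the following hold whp for each fixed $\varepsilon\in(0,1)$.*

1. *Within $O(\sqrt n)$ generations, PO-GA has a population of gain at least $(1-\varepsilon)\kappa\sqrt{m/(2\pi)}$.*
2. *No set of $e^{o(\sqrt m)}$ points has gain above $(1+\varepsilon)\kappa\sqrt{m/(2\pi)}$.*
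3. *The first $e^{o(\sqrt m)}$ points evaluated by a dominance-driven algorithm have, together, gain at most $\varepsilon\sqrt m$.*

*Proof.* We have $|f_i|\le n/2$, and whp $\|f(x)\|\le bn/2$ for all $x$. For $|z|\le\frac12$ we have $z-z^2\le\log(1+z)\le z$. Hence
$$-\frac{b^2}4\le\operatorname{gain}(P)-\max_{x\in P}\frac1n\sum_if_i(x)\le\log|P| .$$
Since $mf^\star/n=\kappa\sqrt{m/(2\pi)}$, claim 1 follows from Theorem 3. Claim 2 follows from Step 5 of its proof.

For claim 3, use the coupling in the proof of Theorem 1, which fails with probability $o(1)$. The bound on $\|f(x)\|$ does not depend on the signs $d$. For each point evaluated by the twin, Hoeffding's inequality gives
$$\mathbb P\Big(\sum_id_if_i(x)>\tfrac\varepsilon2n\sqrt m\Big)\le e^{-\varepsilon^2m/(2b^2)}.$$
A union bound finishes the proof. ∎

Thus, for $\log^2n\ll m\ll n$, PO-GA comes arbitrarily close to the best gain available at polynomial cost. Its hypervolume exceeds that of NSGA-II with any polynomial budget by a factor $e^{\Theta(\sqrt m)}$.

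The proof of Theorem 1 also shows that NSGA-II and PO-count, when they share a twin, produce identical runs except with probability $BM2^{1-m}$. Both conclusions agree qualitatively with the experiments of [1]. They do not predict the figures measured there at $m=25$.

## 6 Conclusion

On independent symmetric objectives without ties, a dominance-driven algorithm learns the direction of optimization only from comparable pairs, and these take exponentially long to appear. Sorting by $k$-Pareto optimality for the product measure uses every objective-wise comparison. On linear objectives, in a large population with gene-pool recombination, it acts like selection on a nonnegative weighted sum until the gap is small. An isoperimetric inequality bounds the strength of this selection from below, independently of the number of objectives.

It remains open whether comparable guarantees hold with elitism and a single two-parent crossover, under knapsack constraints, or for nonlinear objectives.

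## References

[1] J. Ruppert, M. Aleksandrova, T. Engel. $k$-Pareto optimality-based sorting with maximization of choice. arXiv:2201.08206, 2022.

[2] K. Deb, A. Pratap, S. Agarwal, T. Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. *IEEE Trans. Evol. Comput.* 6, 2002.

[3] R. Purshouse, P. Fleming. On the evolutionary optimization of many conflicting objectives. *IEEE Trans. Evol. Comput.* 11, 2007.

[4] J. Knowles, D. Corne. Quantifying the effects of objective space dimension in evolutionary multiobjective optimization. *EMO*, 2007.

[5] R. Allmendinger, A. Jaszkiewicz, A. Liefooghe, C. Tammer. What if we increase the number of objectives? Theoretical and empirical implications for many-objective optimization. arXiv:2106.03275.

[6] W. Zheng, B. Doerr. Runtime analysis for the NSGA-II: proving, quantifying, and explaining the inefficiency for many objectives. *IEEE Trans. Evol. Comput.* 28, 2024.

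[7] The NSGA-II struggles to approximate Pareto fronts beyond two objectives. arXiv:2612.46421.

[8] O. Teytaud. On the hardness of offline multi-objective optimization. *Evol. Comput.* 15, 2007.

[9] S. Wietheger, B. Doerr. Near-tight runtime guarantees for many-objective evolutionary algorithms. *PPSN*, 2024.

[10] A. Opris, D.-C. Dang, F. Neumann, D. Sudholt. Runtime analyses of NSGA-III on many-objective problems. *GECCO*, 2024.

[11] D. Corne, J. Knowles. Techniques for highly multiobjective optimisation: some nondominated points are better than others. *GECCO*, 2007.

[12] E. Zitzler, M. Laumanns, L. Thiele. SPEA2: improving the strength Pareto evolutionary algorithm. TIK-Report 103, ETH Zürich, 2001.

[13] H. Mühlenbein, H.-M. Voigt. Gene pool recombination in genetic algorithms. In *Meta-Heuristics: Theory and Applications*, Kluwer, 1996.

[14] C. Witt. Upper bounds on the running time of the univariate marginal distribution algorithm on OneMax. *Algorithmica* 81, 2019.

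[15] H. Aguirre, K. Tanaka. Working principles, behavior, and performance of MOEAs on MNK-landscapes. *European J. Oper. Res.* 181, 2007.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] W. Feller. Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* 54, 1943.

[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[19] M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.* 3, 1993.

[20] S. Bobkov, F. Götze. Discrete isoperimetric and Poincaré-type inequalities. *Probab. Theory Related Fields* 114, 1999.

[21] E. Chastain, A. Livnat, C. Papadimitriou, U. Vazirani. Algorithms, games, and evolution. *Proc. Natl. Acad. Sci. USA* 111, 2014.

[22] R. Lande. Quantitative genetic analysis of multivariate evolution, applied to brain:body size allometry. *Evolution* 33, 1979.

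[23] Y. Rabani, Y. Rabinovich, A. Sinclair. A computational view of population genetics. *Random Structures Algorithms* 12, 1998.
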